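# The Cost of Adapting to Many Gradient Scales: A Composition Law for Structured Preconditioners

Claude

*Autonomous unpublished manuscript*

## Abstract

One unknown gradient scale costs only a constant factor in online convex optimization. Adaptive optimizers face many unknown scales at once, attached to coordinates, layers, blocks or matrix factors. We determine how the costs of these scales compose. Suppose the unknown metric consists of positive definite blocks of sizes $b_1,\dots,b_n$, each repeated any number of times, and let $m_*>0$ solve $\sum_j b_j\min\{b_j,m_*\}=m_*^3$. For every horizon $T\ge m_*^2$, the largest slice-normalized cost over convex domains lies between $c\sqrt{m_*}$ and $C\sqrt{m_*}\log^{2/3}(em_*)$. The lower bound holds against all algorithms. The law covers every family of preconditioners that comes from a matrix algebra, and it does not depend on how often a block is repeated. The upper bound rests on a new matrix analogue of clique–stable set separation. For two-sided Kronecker metrics on $n\times n$ matrices we prove a cost of $\Omega(n^{3/8})$, which is polynomially more than any algebra with as many parameters can cost.

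## 1 Introduction

A preconditioner is a guess about the scale of future gradients in each direction. An oracle that knows these scales can tune gradient descent to them. An adaptive method has to learn them while it plays. Shihab and Habib (2026) measure the difference by a slice-normalized minimax ratio. They observe that one unknown gradient scale has constant cost. For a separate certification problem, they prove that the taxes for selection and for stopping add.

Taken together, those results raise a composition question. Each scale is free when it is the only one. What does it cost to learn many, and how does the answer depend on their structure? On a product domain the scales can be learned separately. A general convex domain couples them, and the cost turns out to be polynomial.

Our main theorem answers the question with one equation. For unknown blocks of sizes $b_1,\dots,b_n$, let $m_*$ be the positive solution of
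$$
\sum_{j=1}^n b_j\min\{b_j,m_*\}=m_*^3. \tag{1}
$$
The worst-case cost is $\sqrt{m_*}$, up to a factor $\log^{2/3}(em_*)$. Small blocks contribute through their number of parameters, with exponent $1/6$. Large blocks contribute through their size, with exponent $1/4$. For example, in $\mathbb R^d$, blocks of size $\sqrt d$ are already as costly as an unrestricted matrix, up to the logarithm.

The proof uses two principles. *Separation* says that a comparator and a metric can be placed on opposite sides of a family of ellipsoids using very little information, far less than it takes to describe either one. *Branching* turns a tree of directions, nearly invisible to each other's metrics, into a regret lower bound. Branching also shows that two-sided Kronecker metrics fall outside the law.

The two extreme structures, one full block and all blocks scalar, are within reach of classical tools, and we do not rest the contribution on them. The new claims are the law for arbitrary block structure, the matrix separation theorem that it requires, and the Kronecker lower bound.

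## 2 Setup and Related Work

Let $K$ be a compact convex set with at least two points in a Euclidean space. At round $t$ the learner plays $x_t\in K$ and then sees $g_t$. Its regret is
$$
\operatorname{Reg}_T=\max_{u\in K}\sum_{t\le T}\langle g_t,x_t-u\rangle .
$$
Since losses are linear, a randomized learner can be replaced by its mean. For $H\succ0$, put $\|x\|_H^2=\langle x,Hx\rangle$ and $D_H=\max_{x,y\in K}\|x-y\|_H$. The letters $c,C$ denote positive universal constants.

**Definition 1 (Cost of an unknown metric).** Let $\Lambda$ be a family of positive definite operators closed under positive scaling. The slice indexed by $H\in\Lambda$ is
$$
\mathfrak P_H=\Big\{g_{1:T}:\ \frac1T\sum_{t}\|g_t\|_{H^{-1}}^2\le1\Big\}.
$$
Let $R_T^\star(H)$ be the minimax regret on this slice, and set
$$
\mathcal C_T(K,\Lambda)=\inf_{\text{learner}}\ \sup_{H\in\Lambda}\ \frac{\sup_{g\in\mathfrak P_H}\operatorname{Reg}_T}{R^\star_T(H)},\qquad
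\mathcal C_T(\Lambda)=\sup_K\mathcal C_T(K,\Lambda).
$$

It is convenient to work with the guarantee of the best metric in hindsight,
$$
B_\Lambda(g_{1:T})=\inf_{H\in\Lambda}D_H\Big(\sum_t\|g_t\|_{H^{-1}}^2\Big)^{1/2}.
$$
Let $\rho_T(K,\Lambda)$ be the infimum of all $\rho$ for which some learner guarantees $\operatorname{Reg}_T\le\rho B_\Lambda$ on every sequence.

**Proposition 1 (Cost and competitive ratio).** $\max\{1,\rho_T\}\le\mathcal C_T(K,\Lambda)\le4\rho_T$.

*Proof.* Tuned gradient descent gives $R_T^\star(H)\le D_H\sqrt T$. Let $x,y$ attain $D_H$, and take $g_t=\varepsilon_tH(x-y)/D_H$ with independent signs. This gives $R_T^\star(H)\ge\frac12D_H\mathbb E|\sum_t\varepsilon_t|\ge D_H\sqrt T/4$. Since $B_\Lambda\le D_H\sqrt T$ on $\mathfrak P_H$, the upper bound follows.

For the lower bound, fix $g\ne0$ and $H$, and rescale $H$ so that $\sum_t\|g_t\|_{H^{-1}}^2=T$. A learner of cost $\kappa$ has regret at most $\kappa D_H\sqrt T=\kappa D_H(\sum_t\|g_t\|_{H^{-1}}^2)^{1/2}$. The last expression is unchanged by rescaling, so $\rho_T\le\mathcal C_T$. Finally, $\mathcal C_T\ge1$ because the oracle may copy any learner. ∎

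### 2.1 The comparison contract

The oracle and the adaptive learner face the same domain, horizon and gradient sequences. The oracle is also told $H$.

Our slices bound the root mean square of the gradient norms. By Proposition 1, this makes the cost equivalent to the usual comparison with the best preconditioner in hindsight. Our upper bound also holds for slices that bound each gradient separately, since those slices are smaller and have oracle regret of the same order. The lower bounds are claimed for Definition 1 only.

### 2.2 Related Work

The normalization follows Shihab and Habib (2026). Carmon and Hinder (2024) study a similar ratio for an unknown Lipschitz constant and an unknown distance to the optimum.

The closest earlier work is McMahan and Streeter (2010), whose post-hoc benchmark equals $\sqrt2B_\Lambda$. They obtain constant competitive ratios on boxes, ellipsoids and certain norm balls. On a general domain, their ratio depends on how well the domain is approximated by such a set.

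AdaGrad (Duchi, Hazan, and Singer 2011) and Shampoo (Gupta, Koren, and Singer 2018) are the standard structured methods. Cutkosky (2020) gives refined full-matrix guarantees. Xie et al. (2025) call a preconditioner set *well-structured* if it is the positive part of a unital matrix algebra, and give one regret analysis for all such sets. Their bounds measure the domain in a norm fixed by the algebra, and can be much larger than $B_\Lambda$. We treat the same families and determine the optimal ratio to $B_\Lambda$.

For scalar blocks, Theorem 2 is a relative of the clique–stable set separation of Yannakakis (1991) and of the disambiguation bound of Alon, Hanneke, Holzman, and Moran (2021). Both have better logarithmic factors in that case. Our proof borrows the ideas of conditioning until an entropy stabilizes (Raghavendra and Tan 2012) and of using quantum entropy as a potential (Lee, Raghavendra, and Steurer 2015).

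The algorithm also uses John's maximal-volume normalization and a second-order update in the style of Hazan, Agarwal, and Kale (2007). The random vectors in the lower bound are a block version of the sparse embeddings of Kane and Nelson (2014).

### 2.3 Two General Principles

The first principle concerns block-diagonal matrices $P=(P_j)$ and $Q=(Q_j)$ with block sizes $b_1,\dots,b_n$. A *separator* consists of an exceptional set $S\subseteq[n]$ and matrices $R_j\succ0$ for $j\notin S$.

**Theorem 2 (Matrix separation).** Let $k\ge1$ and $N\ge\max\{2,k,\sum_jb_j\}$. Let $\mathcal P,\mathcal Q$ be sets of positive semidefinite block-diagonal matrices of trace at most $N$, with
$$
\sum_jb_j\operatorname{tr}(P_jQ_j)\le1\qquad\text{for all }P\in\mathcal P,\ Q\in\mathcal Q .
$$
There is a family of at most $\exp(Ck\log^4N)$ separators, each with $|S|\le Ck\log^2N$, such that for every pair $(P,Q)\in\mathcal P\times\mathcal Q$ some member satisfies
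$$
P_j\preceq R_j\quad\text{and}\quad\operatorname{tr}(Q_jR_j)\le1/k\qquad\text{for all }j\notin S. \tag{2}
$$

Proof in Appendix A.

Describing one direction in one block takes order $b_j$ bits. The description length of a separator depends on the block sizes only through $\log N$.

For the second principle, consider the complete binary tree of depth $m$. A root-to-leaf path $\pi$ visits $m$ internal nodes. Call such a node *quiet on $\pi$* if the path turns left there, and *loud on $\pi$* otherwise.

**Theorem 3 (Branching).** Let $m\ge2$. Assign vectors $a_v$ to the internal nodes, orthonormal along each path, and put $u_\pi=\sum_{v\text{ quiet on }\pi}a_v$. Suppose that for each $\pi$ there is $H_\pi\in\Lambda$ such that

1. $\|a_v\|^2_{H_\pi^{-1}}$ is at most $1$ for $v$ loud on $\pi$, and at most $m$ for $v$ quiet on $\pi$;
2. $\|u_{\pi'}\|_{H_\pi}^2\le10$ for every path $\pi'$.

Then $K=\operatorname{conv}\{u_\pi\}$ satisfies $\mathcal C_T(K,\Lambda)\ge\sqrt m/36$ for all $T\ge m^2$.

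Proof in Appendix A.

## 3 Three Regimes and Their Bounds

Table 1 summarizes the results. The first two rows are instances of one law. The third shows a limit of that law.

| Unknown metric | Parameters | Worst-case cost | Status |
|---|---|---|---|
| $n$ blocks of size $b\le n$ | $\asymp nb^2$ | $(nb^2)^{1/6}$ | Matching up to a logarithm |
| $n$ blocks of size $b\ge n$ | $\asymp nb^2$ | $(nb)^{1/4}$ | Matching up to a logarithm |
| Two Kronecker factors of size $n$ | $\asymp n^2$ | $\Omega(n^{3/8})$ | Lower bound |

*Table 1: Costs at sufficiently long horizons. In the first two rows, each block may be repeated any number of times.*

### 3.1 Independent blocks: a composition law

Let the decision space be $\bigoplus_{j=1}^n\mathbb R^{b_j\times r_j}$. The family $\Lambda_{\mathbf b}$ consists of the metrics
$$
\|x\|_W^2=\sum_j\operatorname{tr}(x_j^\top W_jx_j),\qquad W_j\in\mathbb R^{b_j\times b_j},\quad W_j\succ0 .
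$$
Taking $b_j=1$ gives one scale per coordinate, row or layer. Taking $r_j=1$ gives block-diagonal preconditioning. The general case is one-sided Shampoo on $n$ layers.

Equation (1) has a unique positive solution, because its left side divided by $m_*$ is nonincreasing. The solution is at least one and is nondecreasing in each $b_j$.

**Theorem 4 (Composition of gradient scales).** For all block sizes, all multiplicities $r_j$ and all $T\ge m_*^2$,
$$
c\sqrt{m_*}\ \le\ \mathcal C_T(\Lambda_{\mathbf b})\ \le\ C\sqrt{m_*}\,\log^{2/3}(em_*).
$$
The upper bound holds for every $T$, and is attained by a learner that does not know $T$.

For the upper bound, apply Theorem 2 to $P_j=u_ju_j^\top$ and $Q_j=W_j/b_j$ on the blocks of size at most $m_*$. Each separator confines the comparator to a product of operator-norm balls, on which the blocks can adapt independently. The exceptional blocks and the large blocks have total size $O(m_*^2)$, and a second-order update handles them. An experts algorithm then selects the separator. Appendix B contains the proof.

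For the lower bound, we cut the blocks into cells and assign random signed cells to the nodes of a tree of depth $m\asymp m_*$. Equation (1) provides enough room for all $4^m$ pairs of paths to have bounded overlap. Theorem 3 then applies. Appendix C contains the construction.

### 3.2 Matrix algebras: a sixth-root bound and saturation

**Corollary 5 (Well-structured families).** Let $\Lambda$ be the set of positive definite elements of a unital real matrix algebra. Then Theorem 4 holds for $\Lambda$, with $b_j$ the matrix sizes of the simple components of the algebra generated by $\Lambda$. If $\Lambda$ spans a space of dimension $p$, then
$$
\mathcal C_T(\Lambda)\le Cp^{1/6}\log^{2/3}(ep).
$$

*Proof.* The algebra generated by $\Lambda$ is closed under transposition and has the same positive definite elements. By the structure theorem for real matrix $*$-algebras, an orthogonal change of basis makes it a direct sum of repeated full $b_j\times b_j$ blocks over $\mathbb R$, $\mathbb C$ or $\mathbb H$.

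Each such block contains a repeated real block of size $b_j$, and is contained in one of size at most $4b_j$. The cost is monotone in $\Lambda$, and multiplying all sizes by four multiplies $m_*$ by at most four. This proves the first claim. The second follows from $m_*^3\le\sum_jb_j^2\le2p$. ∎

For $\mathbb R^d$ split into blocks of size $b$, the cost is $\min\{(db)^{1/6},d^{1/4}\}$ up to the logarithm. It stops growing at $b=\sqrt d$, although the number of parameters keeps increasing.

### 3.3 Two-sided Kronecker metrics: a larger cost

On $\mathbb R^{n\times n}$, let $\Lambda_\otimes$ consist of the metrics $\|X\|^2=\operatorname{tr}(X^\top WXW')$ with $W,W'\succ0$. This is the family used by two-sided Shampoo. It has fewer than $n(n+1)$ parameters and is not closed under addition.

**Theorem 6 (Two interacting factors).** For $T\ge n^{3/2}$, $\ \mathcal C_T(\Lambda_\otimes)\ge cn^{3/8}$.

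Proof in Appendix D.

Up to logarithms, either factor alone costs $n^{1/4}$, and any algebra with $O(n^2)$ parameters costs at most $n^{1/3}$. The construction exceeds both by changing the left and right directions of the gradients at different speeds.

## 4 Discussion and Conclusion

The constant cost of one gradient scale does not persist under composition. For independent blocks, equation (1) gives the joint cost up to a logarithm. To that accuracy, sixth powers of the costs add when the blocks are small, and fourth powers add when they are large. The number of coordinates that share a scale is irrelevant.

These are worst-case statements over domains, and particular domains such as boxes remain cheap. The learner in the upper bound is not computationally efficient. We have not removed the factor $\log^{2/3}(em_*)$. For two-sided Kronecker metrics, Theorems 4 and 6 place the exponent of $n$ between $3/8$ and $1/2$, and we leave its value open.

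## Appendix A: Proofs of the Two Principles

We use two standard inequalities, where $\|\cdot\|_1$ is the trace norm.

- **Quantum Pinsker** (Hiai, Ohya, and Tsukada 1981). For $X,Y\succ0$ of trace one,
$$\mathrm{KL_q}(X\|Y):=\operatorname{tr}X(\log X-\log Y)\ge\tfrac12\|X-Y\|_1^2 .$$
- **Powers–Størmer** (1970). For $X,Y\succeq0$, $\ \|X^{1/2}-Y^{1/2}\|_F^2\le\|X-Y\|_1$.

For $X,Y\succeq0$ of size $b$, define
$$
e(X,Y)=\min_Z\big[\operatorname{tr}(XZ)+\operatorname{tr}(Y(I-Z))\big]=\tfrac12\big(\operatorname{tr}X+\operatorname{tr}Y-\|X-Y\|_1\big),
$$
where $Z$ ranges over orthogonal projections. This function is $1$-Lipschitz in each argument for the trace norm. By Powers–Størmer and Cauchy–Schwarz,
$$
e(X,Y)\le\operatorname{tr}(X^{1/2}Y^{1/2})\le\sqrt{b\operatorname{tr}(XY)}. \tag{3}
$$

### A.1 One cut

**Lemma 7.** Let $\Omega$ be a nonempty finite set, $k\ge1$ and $N\ge\max\{2,\sum_jb_j\}$. For $\omega\in\Omega$, let $P(\omega),Q(\omega)$ be positive semidefinite block-diagonal matrices of trace at most one. Put $p_j=P_j/\operatorname{tr}P_j$ and $q_j=Q_j/\operatorname{tr}Q_j$, with $0/0=0$. Suppose
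$$
\sum_jb_j\operatorname{tr}\big(p_j(\omega)q_j(\omega')\big)\le k\qquad\text{for all }\omega,\omega'\in\Omega. \tag{4}
$$
Then there are a subset $\Omega'$ with $|\Omega'|\ge e^{-Ck\log^2N}|\Omega|$, a set $S$ with $|S|\le Ck$, and orthogonal projections $Z_j$ such that, on $\Omega'$,
$$
\sum_{j\notin S}\big[\operatorname{tr}(P_jZ_j)+\operatorname{tr}(Q_j(I-Z_j))\big]\le\tfrac1{16}. \tag{5}
$$

*Proof.* Set $\epsilon=1/160$, $h=27k/\epsilon^2$ and $\eta=\epsilon^2/(384h\log(1+N))$. Let $\mu$ be uniform on $\Omega$.

*Step 1: a measure whose means are stable under reweighting.* With $d=\sum_jb_j$, define
$$
X=\tfrac14\big(P\oplus Q\oplus(2-\operatorname{tr}P-\operatorname{tr}Q)\big)+\frac{I_{2d+1}}{4d+2}.
$$
This matrix is positive definite and has trace one. For a probability measure $\nu$ on $\Omega$, write $X_\nu=\mathbb E_\nu X$. Choose $\nu$ to minimize
$$
\Psi(\nu)=-\operatorname{tr}(X_\nu\log X_\nu)+\eta\,\mathrm{KL}(\nu\|\mu).
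$$
Comparison with $\mu$ gives
$$
\mathrm{KL}(\nu\|\mu)\le\eta^{-1}\log(2N+1)\le Ck\log^2N. \tag{6}
$$

The same $\nu$ also minimizes
$$
G(\nu')=\Psi(\nu')+\mathrm{KL_q}(X_{\nu'}\|X_\nu)=-\mathbb E_{\nu'}\operatorname{tr}(X\log X_\nu)+\eta\,\mathrm{KL}(\nu'\|\mu).
$$
This is a linear functional plus $\eta\,\mathrm{KL}$. Its minimizer is therefore the Gibbs measure, and $G(\nu')-G(\nu)=\eta\,\mathrm{KL}(\nu'\|\nu)$. Since $\Psi(\nu')\ge\Psi(\nu)=G(\nu)$, we obtain $\mathrm{KL_q}(X_{\nu'}\|X_\nu)\le\eta\,\mathrm{KL}(\nu'\|\nu)$.

Put $\bar P=\mathbb E_\nu P$ and $\bar Q=\mathbb E_\nu Q$. Pinsker's inequality gives, for every $\nu'$,
$$
\|\mathbb E_{\nu'}P-\bar P\|_1+\|\mathbb E_{\nu'}Q-\bar Q\|_1\le4\sqrt{2\eta\,\mathrm{KL}(\nu'\|\nu)}. \tag{7}
$$

*Step 2: reweighting at random blocks.* Put $w_j=\operatorname{tr}\bar P_j+\operatorname{tr}\bar Q_j+1/N$, so that $\sum_jw_j\le3$. Let $S=\{j:hw_j>\epsilon\}$. Then $|S|\le3h/\epsilon\le Ck$.

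Form a random set $J$ by including each $j\notin S$ independently with probability $hw_j$. Define probability measures
$$
\alpha_J\propto\nu\prod_{j\in J}(w_j+\operatorname{tr}P_j),\qquad\beta_J\propto\nu\prod_{j\in J}(w_j+\operatorname{tr}Q_j).
$$
Let $P^J=\mathbb E_{\alpha_J}P$, $Q^J=\mathbb E_{\beta_J}Q$ and $\Delta_j^J=\|P_j^J-\bar P_j\|_1+\|Q_j^J-\bar Q_j\|_1$.

Both measures have density at most $(1+N)^{|J|}$ with respect to $\nu$, and $\mathbb E|J|\le3h$. By (7) and Jensen's inequality,
$$
\mathbb E_J\sum_j\Delta_j^J\le8\sqrt{6\eta h\log(1+N)}=\epsilon. \tag{8}
$$

Call $j$ *stable* for $J$ if $j\notin S\cup J$ and $\Delta_j^J\le w_j$. For such $j$ we have $\operatorname{tr}P_j^J\le2w_j$, and hence
$$
\mathbb E_{\alpha_{J\cup\{j\}}}p_j=\frac{\mathbb E_{\alpha_J}[(w_j+\operatorname{tr}P_j)p_j]}{w_j+\operatorname{tr}P_j^J}\succeq\frac{P_j^J}{3w_j}.
$$
The same holds for $q_j$ under $\beta_{J\cup\{j\}}$.

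Let $\phi(j,J)=b_j\operatorname{tr}(\mathbb E_{\alpha_J}p_j\,\mathbb E_{\beta_J}q_j)\ge0$. Averaging (4) over $\alpha_J\otimes\beta_J$ and then over $J$ gives
$$
k\ge\mathbb E_J\sum_{j\in J}\phi(j,J)
=\mathbb E_J\sum_{j\notin S\cup J}\frac{hw_j}{1-hw_j}\,\phi(j,J\cup\{j\})
\ge\frac h9\,\mathbb E_J\sum_{j\text{ stable}}\frac{b_j\operatorname{tr}(P_j^JQ_j^J)}{w_j}.
$$
By (3) and Cauchy–Schwarz,
$$
\mathbb E_J\sum_{j\text{ stable}}e(P_j^J,Q_j^J)\le\sqrt{27k/h}=\epsilon. \tag{9}
$$

*Step 3: the cut.* We always have $e(\bar P_j,\bar Q_j)\le w_j$. Together with the Lipschitz property, this gives, for all $j\notin S$ and all $J$,
$$
e(\bar P_j,\bar Q_j)\le w_j\mathbf 1\{j\in J\}+\Delta_j^J+\mathbf 1\{j\text{ stable}\}\,e(P_j^J,Q_j^J).
$$
Sum over $j\notin S$ and average over $J$. By $hw_j\le\epsilon$, (8) and (9), we get $\sum_{j\notin S}e(\bar P_j,\bar Q_j)\le5\epsilon=1/32$.

Choose $Z_j$ attaining these minima, and let $\Omega'$ be the set where (5) holds. Markov's inequality gives $\nu(\Omega')\ge1/2$. By data processing,
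$$\nu(\Omega')\log\frac1{\mu(\Omega')}\le\mathrm{KL}(\nu\|\mu)+\log2 ,$$
and (6) completes the proof. ∎

### A.2 Proof of Theorem 2

*Discretization.* Let $\delta=1/(3N^2)$. Round the entries of each $P$ and $Q$ to the nearest multiple of $\delta/N$, and add $\delta I/2$. The new matrix $P'$ satisfies $P\preceq P'\preceq P+\delta I$, and likewise for $Q'$. Thus (2) for the rounded pair implies (2) for the original pair.

After rounding, traces are at most $2N$, the sum in the hypothesis is at most $2$, and there are at most $\exp(CN^2\log N)$ pairs.

It suffices to show that in any nonempty set $\Omega$ of rounded pairs, one separator with $|S|\le Ck\log^2N$ serves a fraction $\exp(-Ck\log^4N)$ of the pairs. Greedy covering then gives a family of the stated size.

*Repeated cuts.* We change basis by $P_j\mapsto G_jP_jG_j^\top$ and $Q_j\mapsto G_j^{-\top}Q_jG_j^{-1}$. This preserves $\operatorname{tr}(P_jQ_j)$. It also preserves (2) when $R_j$ is transformed like $P_j$.

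Let $\ell=\lceil\log_2(16N)\rceil$. Write $x_j=\operatorname{tr}P_j$ and $y_j=\operatorname{tr}Q_j$ in the current basis. We maintain a set $S$ and a number $\lambda$ such that every surviving pair satisfies
$$
\sum_{j\notin S}x_j^\ell\le\lambda^\ell,\qquad\sum_{j\notin S}y_j^\ell\le\lambda^\ell. \tag{10}
$$
Initially $S=\emptyset$ and $\lambda=2N$.

Suppose $\lambda^2>1/k$. Define $\widehat P_j=(x_j/\lambda)^\ell P_j/x_j$ if $j\notin S$ and $x_j\ge\lambda/2$, and $\widehat P_j=0$ otherwise. Define $\widehat Q_j$ in the same way. Both $\widehat P$ and $\widehat Q$ have trace at most one, and they satisfy (4) with the bound $8/\lambda^2\le8k$.

Apply Lemma 7. Keep the pairs in $\Omega'$, add the new exceptional blocks to $S$, and change basis by
$$
G_j=2^{1/(2\ell)}Z_j+2^{-1/(2\ell)}(I-Z_j).
$$
Let $\zeta_j=\operatorname{tr}(P_jZ_j)/x_j$, with $0/0=0$. The new trace is $x_j(2^{1/\ell}\zeta_j+2^{-1/\ell}(1-\zeta_j))$. By convexity, its $\ell$-th power is at most $x_j^\ell(\frac12+2\zeta_j)$.

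Consider the sum $\sum_{j\notin S}x_j^\ell\zeta_j$. Blocks with $x_j\ge\lambda/2$ contribute at most $\lambda^\ell/16$, by (5). The others contribute at most $N2^{-\ell}\lambda^\ell\le\lambda^\ell/16$. The argument for $y_j$ is the same, with $I-Z_j$ in place of $Z_j$. Hence (10) now holds with $\frac34\lambda^\ell$ in place of $\lambda^\ell$.

After $O(\log^2N)$ rounds we have $\lambda^2\le1/k$. Then $R_j=\lambda I$, in the current basis, satisfies (2) for every surviving pair. The surviving fraction is at least $\exp(-Ck\log^4N)$, and $|S|\le Ck\log^2N$. ∎

### A.3 Proof of Theorem 3

Start at the root. At node $v$, play $m$ rounds with
$$
g_t=(\xi_t-1/m)\,a_v,\qquad\xi_t\sim\operatorname{Bernoulli}(1/m)\text{ independently}.
$$
Turn left if all $m$ of these variables vanish, and right otherwise. After reaching a leaf, play zero gradients. Let $\pi$ be the resulting path.

Each gradient has conditional mean zero, so every learner has expected loss zero. By orthonormality, the loss of $u_\pi$ is minus the number of quiet nodes. Therefore
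$$
\mathbb E\operatorname{Reg}_T\ge m(1-1/m)^m\ge m/4 .
$$

A round at a loud node contributes at most $(\xi_t-1/m)^2$ to $\sum_t\|g_t\|^2_{H_\pi^{-1}}$. A round at a quiet node contributes at most $1/m$. The sum is thus at most $m+\sum_{t\le m^2}(\xi_t-1/m)^2$, which has expectation at most $2m$.

Since $D_{H_\pi}\le2\sqrt{10}$, we get $\mathbb EB_\Lambda\le\sqrt{80m}\le9\sqrt m$. Hence $\rho_T\ge\sqrt m/36$, and Proposition 1 applies. ∎

## Appendix B: The Upper Bound in Theorem 4

Translate $K$ so that $0\in K$. Replace each $\mathbb R^{b_j}$ by the span of the columns of $x_j$ over $x\in K$, project the gradients, and drop empty blocks. This preserves regret and does not increase $m_*$ or $B:=B_{\Lambda_{\mathbf b}}$. Set
$$
m=m_*,\qquad L=\log(em),\qquad\theta=\sqrt m\,L^{2/3},\qquad k=\lceil mL^{-8/3}\rceil .
$$
By Proposition 1, it suffices to guarantee $\operatorname{Reg}_T\le C\theta B$.

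### B.1 Normalization and separators

Let $\mathcal W$ be the set of positive semidefinite block matrices $W$ with $\|z\|_W\le1$ for all $z\in K-K$. It is compact and convex, has interior, and is closed under setting blocks to zero.

Fix a set $F$ of blocks and weights $c_j>0$. Maximize $\sum_{j\in F}c_j\log\det W_j$ over $\mathcal W$, and change basis inside each block of $F$ so that the maximizer is the identity there. Feasibility and first-order optimality give
$$
\sum_{j\in F}\|z_j\|_F^2\le1\quad(z\in K-K),\qquad
\sum_{j\in F}c_j\operatorname{tr}W_j\le\sum_{j\in F}c_jb_j\quad(W\in\mathcal W). \tag{11}
$$
Such changes of basis preserve regret and $B$.

Apply (11) to the small blocks $F_0=\{j:b_j\le m\}$ with $c_j=b_j$. By (1),
$$
\sum_{j\in F_0}b_j\operatorname{tr}W_j\le\sum_{j\in F_0}b_j^2\le m^3\quad(W\in\mathcal W),\qquad\sum_{j\notin F_0}b_j\le m^2. \tag{12}
$$

On the blocks of $F_0$, apply Theorem 2 with $N=2m^3$ to the matrices $P_j=u_ju_j^\top$ for $u\in K$, and $Q_j=W_j/b_j$ for $W\in\mathcal W$. Its hypothesis holds because $\|u\|_W\le1$. If $F_0$ is empty, use one empty separator.

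Every fixed power of $L$ is $O(m)$. We therefore obtain $M$ separators with
$$
\log M\le CkL^4\le C\theta^2,\qquad|S|\le CkL^2\le Cm. \tag{13}
$$

### B.2 A learner for one separator

Fix a separator $(S,R)$. Let $E$ be the union of $S$ and the large blocks. By (12) and (13), $d_E:=\sum_{j\in E}b_j\le Cm^2$. Change basis again on $E$, using (11) with unit weights. The other blocks keep their bases.

Define the compact convex set
$$
K_R=\{x\in K:\ x_jx_j^\top\preceq R_j\text{ for all }j\notin E\},
$$
which contains $0$. With $V_{t,j}=\sum_{s\le t}g_{s,j}g_{s,j}^\top$, put
$$
A_{t,j}=\begin{cases}\theta(I+V_{t,j}),&j\in E,\\[2pt]
R_j^{-1/2}\big(\theta^2R_j^2+R_j^{1/2}V_{t,j}R_j^{1/2}\big)^{1/2}R_j^{-1/2},&j\notin E.\end{cases}
$$
Then $A_{0,j}=\theta I$. Also $A_{t,j}\succeq A_{t-1,j}$, because the square root is operator monotone.

The learner plays $x_1=0$ and
$$
x_{t+1}=\arg\min_{x\in K_R}\ \langle g_t,x\rangle+\tfrac12\|x-x_t\|_{A_t}^2 .
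$$
For $u\in K_R$, the usual projection inequality is
$$2\langle g_t,x_t-u\rangle\le\|x_t-u\|_{A_t}^2-\|x_{t+1}-u\|_{A_t}^2+\|g_t\|_{A_t^{-1}}^2 .$$
Summing over $t$ gives
$$
2\sum_t\langle g_t,x_t-u\rangle\le\|u\|_{A_0}^2+\sum_t\|x_t-u\|_{A_t-A_{t-1}}^2+\sum_t\|g_t\|_{A_t^{-1}}^2. \tag{14}
$$

Assume for now that $B(g_{1:T})\le1$. Then some positive definite $W\in\mathcal W$ satisfies
$$
\sum_t\|g_t\|_{W^{-1}}^2=\sum_j\operatorname{tr}(V_{T,j}W_j^{-1})\le2. \tag{15}
$$
Fix $u\in K$, and take a separator that satisfies (2) for $u$ and $W$. Thus $u\in K_R$, and $\operatorname{tr}(W_jR_j)\le b_j/k$ for $j\notin E$. We show that the right side of (14) is at most $C\theta$. Its first term is at most $2\theta$, by (11).

*Blocks in $E$.* Their contribution to the second term is
$$
\theta\sum_t\sum_{j\in E}\|g_{t,j}^\top(x_t-u)_j\|_F^2\le\theta\sum_t\|g_t\|_{W^{-1}}^2\|x_t-u\|_W^2\le2\theta .
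$$
For the third term, use concavity of $\log\det$, the inequality $\log(1+s)\le\sqrt s$, and Cauchy–Schwarz. Their contribution is at most
$$
\frac1\theta\sum_{j\in E}\operatorname{tr}V_{T,j}^{1/2}
\le\frac1\theta\Big(\sum_{j\in E}\operatorname{tr}W_j\Big)^{1/2}\Big(\sum_{j\in E}\operatorname{tr}(V_{T,j}W_j^{-1})\Big)^{1/2}
\le\frac{\sqrt{2d_E}}\theta\le C\theta .
$$

*Blocks outside $E$.* Fix such a block and suppress its index. Let $Y_t=R^{1/2}A_tR^{1/2}$ and $\Gamma=\operatorname{tr}(Y_T-Y_0)$. Then $Y_0=\theta R$ and $Y_t^2=Y_0^2+R^{1/2}V_tR^{1/2}$.

Since $(x_t-u)(x_t-u)^\top\preceq4R$, the block contributes at most $4\Gamma$ to the second term of (14). By concavity of the trace of the square root, it contributes at most $2\Gamma$ to the third.

To bound $\Gamma$, take any $X\succeq0$ and put $U=Y_0+R^{1/2}XR^{1/2}$. Expanding $\operatorname{tr}[(Y_T-U)U^{-1}(Y_T-U)]\ge0$ gives
$$2\operatorname{tr}Y_T\le\operatorname{tr}(Y_T^2U^{-1})+\operatorname{tr}U .$$
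Since $U\succeq Y_0$, we also have $\operatorname{tr}(Y_0^2U^{-1})\le\operatorname{tr}Y_0$. Hence
$$
2\Gamma\le\operatorname{tr}\big(V_T(\theta I+X)^{-1}\big)+\operatorname{tr}(RX).
$$

Choose $X_j=W_j/\theta$ if $\operatorname{tr}W_j>\theta^2$, and $X_j=0$ otherwise. In both cases $\theta I+X_j\succeq W_j/\theta$. By (12), the blocks of the first kind have total size at most $m^3/\theta^2$. Therefore
$$
2\sum_{j\notin E}\Gamma_j\le2\theta+\frac{m^3}{k\theta^3}\le3\theta .
$$
This learner's regret against $u$ is at most $C\theta$.

### B.3 Selecting the separator and the overall scale

We use the following result (Orabona and Pál 2018). There is an algorithm for $M$ experts whose regret on any real loss vectors $\ell_t$ is at most $C(\log(eM)\sum_t\|\ell_t\|_\infty^2)^{1/2}$.

Run it on the $M$ learners of B.2, and play the resulting convex combination of their points. Every expert's loss has absolute value at most $\|g_t\|_{W^{-1}}$. By (13) and (15), the selection costs at most $C\theta$.

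We now have one learner with regret at most $C\theta$ on every sequence with $B\le1$. By rescaling the gradients, for each known $\beta>0$ there is a learner with regret at most $C\theta\beta$ whenever $B\le\beta$.

Finally, let $B_t=B(g_{1:t})$. This sequence is nondecreasing. It bounds the benchmark of every segment of $g_{1:t}$, and it bounds the regret of round $t$.

Play arbitrarily while $B_t=0$. Whenever $\beta=2^{\lceil\log_2B_t\rceil}$ takes a new value, restart with this $\beta$ from round $t+1$. The triggering round costs at most $\beta$. The rounds before the next trigger cost at most $C\theta\beta$. The values of $\beta$ sum to at most $4B_T$, so $\operatorname{Reg}_T\le C\theta B_T$. ∎

## Appendix C: The Lower Bound in Theorem 4

If $m_*<10$, the claim follows from $\mathcal C_T\ge1$. Otherwise let $m\ge2$ be the largest power of two not exceeding $m_*/5$. By (1),
$$
\sum_jb_j\min\{b_j,m\}\ge m\,m_*^2\ge25m^3 .
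$$
We use only the first column of each block.

*Cells and bands.* Let $s_j$ be the largest power of two not exceeding $\min\{b_j,m\}$. Cut out of block $j$ a total of $\lfloor b_j/s_j\rfloor$ disjoint sets of $s_j$ coordinates, called *cells*. The squared sizes of all cells sum to at least $\frac14\sum_jb_j\min\{b_j,m\}\ge6m^3$.

Group the cells of size $s$ into *bands* of $2m^2/s$ cells each. A band accounts for $2m^2s$ of this sum. The leftover cells of all sizes account for less than $4m^3$. So the cell sizes of the complete bands, counted once per band, sum to at least $m$.

These sizes are powers of two not exceeding $m$. Taking them in decreasing order, we find bands with cell sizes $s^{(1)},s^{(2)},\dots$ summing to exactly $m$.

*The vectors.* Proceed from the root. In each band $i$, node $v$ chooses a uniformly random cell not used by its ancestors. It fills that cell with independent entries $\pm1/\sqrt m$. Call this piece $a_{v,i}$, and put $a_v=\sum_ia_{v,i}$. Along any path these are unit vectors with disjoint supports.

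Let $\Pi_\pi$ be the orthogonal projection onto the span of the pieces $a_{v,i}$ with $v$ loud on $\pi$. It preserves every cell. Hence
$$
H_\pi=\Pi_\pi+I/m
$$
defines a member of $\Lambda_{\mathbf b}$, and condition 1 of Theorem 3 holds.

*The overlaps.* Fix $\pi$ and $\pi'$. The pieces along $\pi'$ occupy distinct cells, so
$$
\|\Pi_\pi u_{\pi'}\|^2=\sum_{v\text{ quiet on }\pi'}\ \sum_i\|\Pi_\pi a_{v,i}\|^2 .
$$
A node common to both paths contributes only if it is loud on $\pi$ and quiet on $\pi'$. There is at most one such node, and it contributes one. Let $Y$ be the contribution of the remaining nodes.

Condition on all choices along $\pi$, and reveal the remaining pieces of $\pi'$ in order. A piece in a band with cell size $s$ lands in a cell used by $\pi$ with conditional probability at most
$$\frac m{2m^2/s-m}\le\frac sm .$$
In that case it contributes at most $\chi^2/m$, where $\chi$ is a sum of $s$ independent signs divided by $\sqrt s$. Since $\mathbb Ee^{\chi^2/4}\le\sqrt2$,
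$$
\mathbb Ee^{mY/4}\le\prod_i\Big(1+\frac{s^{(i)}}{2m}\Big)^m\le e^{m/2}.
$$

Thus $\mathbb P(Y>8)\le e^{-3m/2}$. There are $4^m$ pairs of paths, and $4^me^{-3m/2}<1$. Some realization therefore has $Y\le8$ for every pair. For that realization,
$$\|u_{\pi'}\|_{H_\pi}^2\le1+8+1=10 .$$
Theorem 3 gives $\mathcal C_T(\Lambda_{\mathbf b})\ge\sqrt m/36$ for $T\ge m^2$, and $m\ge m_*/10$. ∎

## Appendix D: Proof of Theorem 6

Let $\tau=\lfloor(n/100)^{1/4}\rfloor$ and $m=\tau^3$. We may assume $\tau\ge2$, since $\mathcal C_T\ge1$.

*The vectors.* In the tree of depth $m$, call an internal node a *head* if its depth is divisible by $\tau$. Let $\sigma(v)$ be the last head on the path from the root to $v$, including $v$ itself. Each path has $\tau^2$ heads.

Give each head $\sigma$ a uniformly random unit vector $x_\sigma\in\mathbb R^n$ orthogonal to those of its ancestor heads. Independently, give each internal node $v$ a uniformly random unit vector $y_v\in\mathbb R^n$ orthogonal to those of its ancestors. The matrices $a_v=x_{\sigma(v)}y_v^\top$ are orthonormal along each path.

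For a path $\pi$, let $U$ project onto the span of its $x_\sigma$, and let $V$ project onto the span of its loud $y_v$. Define $H_\pi$ by
$$W=U+\epsilon I,\qquad W'=V+I/m .$$
Condition 1 of Theorem 3 holds. As $\epsilon\to0$,
$$
\|u_{\pi'}\|_{H_\pi}^2\to\|Uu_{\pi'}V\|_F^2+\|Uu_{\pi'}\|_F^2/m ,
$$
and the last term is at most one. It suffices to arrange $\|Uu_{\pi'}V\|_F\le1+\sqrt2$ for all pairs of paths.

*The overlaps.* The nodes common to $\pi$ and $\pi'$ contribute a matrix of Frobenius norm at most one. Indeed, only the last of them can be quiet on $\pi'$ and loud on $\pi$.

The contribution of the other nodes to $u_{\pi'}$ has the form $X(YM)^\top$, where:

- $Y$ lists the vectors $y_v$ of the nodes on $\pi'$ that are not on $\pi$;
- $X$ lists the vectors of their heads, at most one of which lies on $\pi$;
- $M$ is a zero–one matrix whose columns have disjoint supports of size at most $\tau$.

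Let $X'$ consist of the columns of $X$ whose heads are not on $\pi$. Then
$$
\|UX(YM)^\top V\|_F\le\big(1+\|UX'\|_F^2\big)^{1/2}\,\sqrt\tau\,\|VY\|_{\rm op}. \tag{16}
$$

Condition on the vectors along $\pi$. Then $Y$ is distributed as the Gram–Schmidt orthonormalization of a standard Gaussian matrix $G$ with at most $m$ columns, drawn in a subspace of dimension at least $n-m$. The same is true of $X'$, with a matrix $G'$ that has at most $\tau^2$ columns. Consequently,
$$\|VY\|_{\rm op}\le\frac{\|VG\|_{\rm op}}{\sigma_{\min}(G)},\qquad\|UX'\|_F\le\frac{\|UG'\|_F}{\sigma_{\min}(G')} .$$

For a standard Gaussian $a\times b$ matrix with $a\ge b$,$$\mathbb E\sigma_{\min}\ge\sqrt a-\sqrt b,\qquad\mathbb E\sigma_{\max}\le\sqrt a+\sqrt b,\qquad\mathbb E\|\cdot\|_F\le\sqrt{ab} .$$
Each of these three quantities deviates from its mean by more than $t$ in a given direction with probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).

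Take $t=3\sqrt m$. Using $n\ge100\tau^4$, $\operatorname{rank}V\le m$ and $\operatorname{rank}U=\tau^2$, we obtain, except with probability $4e^{-9m/2}$,
$$
\sigma_{\min}(G),\ \sigma_{\min}(G')\ge\sqrt n/2,\qquad\|VG\|_{\rm op}\le5\sqrt m,\qquad\|UG'\|_F\le4\tau^2 .
$$
On this event $\|VY\|_{\rm op}\le\tau^{-1/2}$ and $\|UX'\|_F\le1$, so (16) is at most $\sqrt2$.

Since $4\cdot4^me^{-9m/2}<1$, some realization satisfies this for all pairs of paths. For small $\epsilon$, Theorem 3 gives $\mathcal C_T(\Lambda_\otimes)\ge\tau^{3/2}/36\ge cn^{3/8}$ whenever $T\ge\tau^6$, and in particular when $T\ge n^{3/2}$. ∎
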